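# Nearest neighbor classification in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a centered Gaussian element of a separable Banach space, with law $\mu$, and let $Y\in\{0,1\}$ be its label. Since the $k$-nearest neighbor rule can fail in infinite dimension, it is often run after a linear filter, for instance on $d$ Fourier coefficients. We consider deterministic Hilbert-valued filters depending on the sample size $n$, and deterministic $k\to\infty$ with $k/n\to0$. We give a necessary and sufficient condition for weak consistency with every regression function, and a second one for consistency under every law absolutely continuous with respect to $\mu$. For Brownian motion seen through $d\to\infty$ Fourier coefficients, principal components or equally spaced values, both conditions say that $d\,(k/n)^{4/d}$ is bounded. The critical dimension is thus asymptotic to $4\log(n/k)/\log\log(n/k)$. Beyond it, noiseless labels can have error arbitrarily close to 1 along a subsequence. Finally, in infinite dimension, no such rule is consistent for all Gaussian laws and all regression functions.

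**Key-words:** Classification, Consistency, Gaussian measures, Functional data

## 1 General definitions and results about filtered classification

Let $\mathcal F$ be a separable Banach space and $(X,Y)$ a random pair in $\mathcal F\times\{0,1\}$. We describe its law by:

- the distribution $\mu$ of $X$;
- the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$.

We observe $n$ independent copies $(X_i,Y_i)$ of the pair. A *filter* is a bounded linear map $T_n$ from $\mathcal F$ into a separable Hilbert space. The filtered rule sorts the sample by increasing values of $\|T_n(X_i-X)\|$, breaks ties uniformly at random, and predicts

$$g_n(X)=\mathbb 1_{\{\eta_n(X)\ge1/2\}},\qquad \eta_n(X)=\frac1k\sum_{i=1}^kY_{(i)}.$$

Throughout, $T_n$ and $k=k_n$ are deterministic, $k\to\infty$, and $p:=k/n\to0$. We write $L_n$ for the error probability given the sample, $g^*=\mathbb 1_{\{\eta\ge1/2\}}$ for the Bayes classifier and $L^*$ for its error. The following fact is Theorem 2.2 of [4].

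**Proposition 1 (Excess risk).**
$$\mathbb E[L_n]-L^*=\mathbb E\big[|2\eta(X)-1|\,\mathbb 1_{\{g_n(X)\ne g^*(X)\}}\big]\le2\,\mathbb E|\eta_n(X)-\eta(X)|.$$

**Definition 1 (Consistency for a measure).** *The rule is $\mu$-consistent if, when $X\sim\mu$, we have $\mathbb E[L_n]\to L^*$ for every Borel function $\eta:\mathcal F\to[0,1]$.*

In a fixed Euclidean space, the unfiltered rule is $\mu$-consistent for all $\mu$ (Stone [13]). Cérou and Guyader [3] obtained consistency in separable metric spaces from a differentiation property, the Besicovich condition, which must be read in its almost everywhere form [8]. They also observed that the rule fails for a Gaussian measure constructed by Preiss [9]. They contrasted this failure with the method of Biau, Bunea and Wegkamp [2], which keeps $d$ Fourier coefficients, selects $d$ and $k$ from the data, and is universally consistent in Hilbert space.

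This raises the question of how many coefficients can be kept before the failure returns. Stone's argument does not answer it, because its geometric constant diverges with $d$. Theorem 1 gives an exact answer for Gaussian measures and arbitrary deterministic filters. Section 3 derives the critical dimension for Brownian motion, and shows that in infinite dimension no choice made in advance suits all Gaussian measures.

## 2 Consistency under a Gaussian measure

In this section $\mu$ is a centered Gaussian measure and, for large $n$, $T_nX$ is not almost surely zero. We usually omit the index $n$.

Let $c_1\ge c_2\ge\dots>0$ be the nonzero eigenvalues of the covariance of $T_nX$. They form a finite or summable sequence. The eigenvectors provide functionals $\xi_j\in\mathcal F^*$ which are independent and $\mathcal N(0,1)$ under $\mu$. With $x_j=\xi_j(x)$, we have

$$\|T_n(z-x)\|^2=\sum_jc_j(z_j-x_j)^2$$

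on the support of $\mu$, to which we restrict all points. Distance ties have probability zero.

### 2.1 Balls of equal mass

For $\lambda>0$ and $n$ large, let $B^\lambda(x)$ be the smallest ball $\{z:\|T_n(z-x)\|\le r\}$ of measure $\lambda p$. Put

$$\Delta_n^\lambda f(x)=\frac1{\lambda p}\int_{B^\lambda(x)}|f-f(x)|\,d\mu .$$

We denote by $Z=Z^\lambda$ a point which, given $X\sim\mu$, has law $\mu(\cdot\mid B^\lambda(X))$.

**Proposition 2 (Besicovich condition at equal mass).**

1. *The rule is $\mu$-consistent if and only if $\Delta_n^1f(X)\to0$ in probability for every bounded Borel $f$.*
2. *If $\Delta^\lambda_nf(X)\to0$ in probability for all $\lambda>0$ and $f\in L^1(\mu)$, the rule is $\mu'$-consistent for every probability $\mu'\ll\mu$.*

**Proof.** Choose $Z'$ uniformly among the $k$ nearest neighbors of $X$. Let $u(x,z)$ be the mass of the ball centered at $x$ with $z$ on its boundary. This quantity is uniform on $[0,1]$ when $z\sim\mu$. Given $X=x$, the $\mu$-density of $Z'$ is $p^{-1}\mathbb P(\mathrm{Bin}(n-1,u(x,z))<k)$. Hence, by Chebyshev's inequality and dominated convergence,

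$$d_{TV}\big((X,Z'),(X,Z^1)\big)=\int_0^1\mathbb P\big(\mathrm{Bin}(n-1,sp)\ge k\big)\,ds\longrightarrow0. \tag{1}$$

The labels are independent given the points, so $\eta_n(X)$ is within $k^{-1/2}$ of $k^{-1}\sum_{i\le k}\eta(X_{(i)})$ in $L^2$. Thus $\mathbb E|\eta_n(X)-\eta(X)|\le\mathbb E\,\Delta_n^1\eta(X)+o(1)$, which proves sufficiency in the first assertion.

Conversely, take $\eta=(\frac12+\delta)\mathbb 1_A$, with $A$ Borel and $0<\delta<\frac12$. Consistency and Proposition 1 give $\mathbb P(X\in A,\ \eta_n(X)<\frac12)\to0$. On $\{X\in A\}$, the proportion of neighbors lying in $A$ is therefore at least $1-2\delta-o_{\mathbb P}(1)$. Since $\delta$ is arbitrary, $\mathbb P(X\in A,\ Z'\notin A)\to0$. The same holds for the complement of $A$. By (1), the claim follows for indicators, and then for bounded $f$ by uniform approximation.

For the second assertion, write $\mu'=\varphi\mu$ and let $B'(x)$ be the smallest ball of $\mu'$-mass $p$ centered at $x$. If $\varphi(x)\ge2/\lambda$ and $\Delta_n^\lambda\varphi(x)<1/\lambda$, then $\mu'(B^\lambda(x))>p$. So $B'(x)\subset B^\lambda(x)$ and

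$$\frac1p\int_{B'(x)}|\eta-\eta(x)|\,d\mu'\le\lambda\big(\Delta_n^\lambda\varphi(x)+\varphi(x)\Delta_n^\lambda\eta(x)\big).$$

As $\mu'\{\varphi<2/\lambda\}\le2/\lambda$, the left side tends to 0 in $\mu'$-probability. The sufficiency argument above used only the absence of ties, so it applies to $\mu'$. ∎

### 2.2 The spectral conditions

Define $\tau=\tau_n>0$ and the numbers $\alpha_j$ by

$$\prod_j(1+\tau^2c_j^2)=\Big(\frac nk\Big)^4,\qquad\alpha_j=\tau c_j. \tag{2}$$

For $\ell\in\mathcal F^*$, write the orthogonal decomposition $\ell=\ell^\perp+\sum_je_j\xi_j$ in $L^2(\mu)$.

**Hypothesis ($\mathcal L$): Localization.** For every $\ell\in\mathcal F^*$,
$$v_n(\ell):=\|\ell^\perp\|_{L^2(\mu)}^2+\sum_j\frac{e_j^2}{1+\alpha_j}\longrightarrow0.$$

**Hypothesis ($\mathcal S$): Spectral condition.**
$$\limsup_n\ \sum_j\min(\alpha_j^2,\alpha_j^{-2})<\infty.$$

**Hypothesis ($\mathcal S'$): Strong spectral condition.**
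$$\limsup_n\ \sum_j\min(\alpha_j,\alpha_j^{-2})<\infty.$$

Informally, a neighbor copies the coordinates of $X$ for which $\alpha_j$ is large and ignores those for which it is small. The intermediate coordinates are pulled towards the origin, and ($\mathcal S$) limits the total effect. Here is our main result.

**Theorem 1 (Consistency of the filtered classifier).** *Let $\mu$ be a centered Gaussian measure such that $T_nX$ is not almost surely zero for large $n$.*

**(a)** *The rule is $\mu$-consistent if and only if ($\mathcal L$) and ($\mathcal S$) hold.*

**(b)** *It is $\mu'$-consistent for every probability $\mu'\ll\mu$ if and only if ($\mathcal L$) and ($\mathcal S'$) hold.*

**(c)** *If ($\mathcal S$) fails, then for every $\varepsilon>0$ there is a Borel set $M$ such that $X\sim\mu$ and $Y=\mathbb 1_M(X)$ give $L^*=0$ and $\limsup_n\mathbb E[L_n]\ge1-\varepsilon$.*

**Proof.** We compare the law of $Z$ with a Gaussian law, and then treat the implications separately.

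- **A Gaussian substitute for the ball.**

Let $\psi(a)=\log(1+a)-a/(1+a)^2$ and $\chi(a)=\frac12\log(1+a^2)$. Both are increasing bijections of $(0,\infty)$. The ratio $\psi^{-1}(\chi(a))/a$ tends to $1/\sqrt3$ at 0 and to 1 at infinity, so it is bounded above and away from zero. Equation (2) reads $\sum_j\chi(\tau c_j)=2\log(1/p)$. Hence the solution $t$ of

$$\sum_j\psi(tc_j)=2\log(1/p)$$

is within an absolute constant factor of $\tau$. Set

$$a_j=tc_j,\qquad\rho_j=\frac{a_j}{1+a_j},\qquad\gamma_j=\rho_j(1-\rho_j),\qquad\sigma^2=\sum_j\rho_j^2.$$

The three hypotheses are unchanged when $a_j$ replaces $\alpha_j$. We make this replacement for the rest of the proof, including in $v_n$. Define

$$W(x,z)=\frac12\sum_j\big(a_j(z_j-x_j)^2-\rho_jx_j^2-\gamma_j\big),\qquad G_x(dz)=p^{-1}e^{-W(x,z)}\mu(dz).$$

We have $p^{-1}=\prod_j\sqrt{1+a_j}\,e^{-\gamma_j/2}$. Completing the squares shows that $G_x$ is a probability under which $z_j=\rho_jx_j+\sqrt{1-\rho_j}\,\zeta_j$, with independent standard normal $\zeta_j$. In these variables,

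$$W=\frac12\sum_j\rho_j^2(1-x_j^2)+\sum_j\Big(\frac{\rho_j}2(\zeta_j^2-1)-\rho_j\sqrt{1-\rho_j}\,x_j\zeta_j\Big). \tag{3}$$

The ball $B^\lambda(x)$ is a sublevel set $\{z:W(x,z)\le w^\lambda(x)\}$. Therefore

$$\mathbb P(Z\in dz\mid X=x)=\lambda^{-1}e^{W}\mathbb 1_{\{W\le w^\lambda(x)\}}\,G_x(dz). \tag{4}$$

Lemma 2 of the appendix says that $w^\lambda(X)-\log\sigma$ is bounded in probability. Given $\lambda$ and $\delta\in(0,1)$, we can thus choose $K$ such that

$$A_n=\{x:w^\lambda(x)\le\log\sigma+K\}$$

has measure at least $1-\delta$ for large $n$. Below, $n$ is large and $C$ denotes constants independent of $n$, $x$ and $z$.

Call *quadratic variable* any random variable

$$V=\text{const}+\sum_j\big(\tfrac12b_j\zeta_j^2+m_j\zeta_j\big),\qquad0\le b_j\le2,\quad\sum_j(b_j+m_j^2)<\infty,$$

and call $(\sum_jb_j^2)^{1/2}$ its *size*. Suppose that, under a probability $Q$, $W$ is a quadratic variable of squared size at least $\sigma^2-C$. Lemma 1 of the appendix then gives

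$$\int e^W\mathbb 1_{\{W\le\log\sigma+K\}}\,dQ\le C. \tag{5}$$

Each of the next four steps applies (5) to a different $Q$.

- **Localization.**

Let $\ell\in\mathcal F^*$ be nonzero in $L^2(\mu)$. The density of $G_x$ depends only on the $z_j$. So, under $G_x$, the variable $\ell^\perp$ keeps its law and stays independent of the $z_j$. We write it as a multiple of a further standard normal $\zeta_0$. Thus $\ell(z)$ has law $\mathcal N(\bar\ell(x),v_n(\ell))$, where $\bar\ell(x)=\sum_je_j\rho_jx_j$.

Conditioning on $\ell(z)$ fixes the component of $(\zeta_0,\zeta_1,\dots)$ along a unit vector $u$. In (3), the matrix $\Lambda=\mathrm{diag}(0,\rho_1,\rho_2,\dots)$ is then replaced by its compression to $u^\perp$. The squared Hilbert–Schmidt norm of this compression is

$$\sigma^2-2|\Lambda u|^2+\langle\Lambda u,u\rangle^2\ge\sigma^2-2.$$

After diagonalization, (5) applies to the conditional laws. With (4), we get for $x\in A_n$ the inequality between measures

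$$\mathbb P(\ell(Z)\in\cdot\mid X=x)\le C\,\mathcal N\big(\bar\ell(x),v_n(\ell)\big). \tag{6}$$

Also $\mathbb E(\ell(X)-\bar\ell(X))^2\le v_n(\ell)$. Since $\delta$ is arbitrary, ($\mathcal L$) implies that $\ell(Z)-\ell(X)\to0$ in probability, for every $\lambda$.

Conversely, suppose the rule is $\mu$-consistent and take $\lambda=1$. Proposition 2 with $f=\arctan\ell$ shows that $\ell(Z)-\ell(X)\to0$ in probability. For every $s>0$, (6) gives

$$1-\delta-o(1)\le\mathbb P\big(X\in A_n,\ |\ell(Z)-\ell(X)|\le s\big)\le\frac{Cs}{\sqrt{v_n(\ell)}}.$$

Hence $v_n(\ell)\to0$, and ($\mathcal L$) is necessary.

- **Sufficiency in (a) and (b).**

Assume ($\mathcal L$) and ($\mathcal S$). The set $J=\{j:a_j\ge1\}$ is finite, and

$$\sum_{j\in J}(1-\rho_j)^2\le C,\qquad\sum_{j\notin J}a_j^2\le C,\qquad\sum_{j\in J}\rho_j^2\ge\sigma^2-C. \tag{7}$$

We enlarge the variance of $x_j$ from 1 to $1/\rho_j$ for $j\in J$. This amounts to multiplying $\mu$ by

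$$q(x)=\prod_{j\in J}\sqrt{\rho_j}\,e^{(1-\rho_j)x_j^2/2}.$$

By (7), $\log q$ has bounded mean and variance under $\mu$. So $A_n'=A_n\cap\{q\ge1/C\}$ has measure at least $1-2\delta$ for a suitable $C$.

Under the joint law $q(x)\mu(dx)G_x(dz)$, the $z_j$ are independent centered Gaussian variables. Their variance is exactly 1 for $j\in J$, and $1-\gamma_j$ otherwise. The $\mu$-density $r$ of $z$ depends only on the $z_j$, so

$$\|r\|_{L^2(\mu)}^2=\prod_{j\notin J}(1-\gamma_j^2)^{-1/2},\qquad\|r\|_{L^\infty(\mu)}\le\prod_{j\notin J}(1-\gamma_j)^{-1/2}.$$

Since $\gamma_j\le\min(a_j,\frac14)$, the first quantity is bounded. Under ($\mathcal S'$), so is the second.

The conditional law of $x$ given $z$ is

$$Q_z(dx)=\frac{e^{-W(x,z)}q(x)}{p\,r(z)}\,\mu(dx).$$

It makes the $x_j$ independent and Gaussian, with variance $1/a_j$ on $J$ and $1/(1+a_j\rho_j)$ elsewhere. The coefficient of $x_j^2$ in $W$ is $a_j\rho_j/2$. Under $Q_z$, therefore, $W$ is a quadratic variable with $b_j=\rho_j$ on $J$, and (5) applies by (7).

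Let $h$ be the $\mu$-density of the measure $\mathbb P(X\in A_n',\ Z\in\cdot)$. Then

$$h(z)=\frac{\mu\{x\in A_n':W(x,z)\le w^\lambda(x)\}}{\lambda p}\le C\,r(z)\int e^W\mathbb 1_{\{W\le\log\sigma+K\}}\,dQ_z\le C\,r(z).$$

Let $f_0$ be a bounded Lipschitz function of finitely many elements of $\mathcal F^*$. The previous step gives $\mathbb E|f_0(Z)-f_0(X)|\to0$. Hence, for integrable $f$,

$$\mathbb E\big[\mathbb 1_{A_n'}(X)\,\Delta_n^\lambda f(X)\big]\le\int|f-f_0|\,(1+Cr)\,d\mu+o(1).$$

Such functions $f_0$ are dense in $L^2(\mu)$ and in $L^1(\mu)$. Thus $\Delta_n^\lambda f(X)\to0$ in probability for all $f\in L^2(\mu)$, and for all $f\in L^1(\mu)$ under ($\mathcal S'$). Proposition 2 gives both sufficiency statements.

- **Proof of (c), and necessity of ($\mathcal S$).**

Since $\gamma_j\ge\frac14\min(a_j,1/a_j)$, the failure of ($\mathcal S$) gives a subsequence along which $S_n=\sum_j\gamma_j^2\to\infty$. Put

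$$U(z)=\sum_j\gamma_j(1-z_j^2),\qquad M_n=\{U\ge S_n/2\}.$$

Under $\mu$, $U$ has mean 0 and variance $2S_n$, so $\mu(M_n)\le8/S_n$.

Let $Q$ be the probability proportional to $e^{-U/8}G_x$. It makes the $z_j$ independent and Gaussian, with variances between $1-\rho_j$ and $2(1-\rho_j)$. So $W$ is a quadratic variable with $\rho_j\le b_j\le2\rho_j$. By (4) and (5),

$$\mathbb E\big[e^{-U(Z)/8}\mid X=x\big]\le C\int e^{-U/8}\,dG_x\qquad(x\in A_n).$$

Under $\mu(dx)G_x(dz)$, the $z_j$ are independent and $\mathcal N(0,1-\gamma_j)$. Using $-\log(1-y)\le y+y^2$ on $[0,\frac12]$, we obtain

$$\mathbb E\big[\mathbb 1_{A_n}(X)e^{-U(Z)/8}\big]\le C\prod_je^{-\gamma_j/8}\Big(1-\frac{\gamma_j(1-\gamma_j)}4\Big)^{-1/2}\le Ce^{-3S_n/32}.$$

Markov's inequality gives $\mathbb P(X\in A_n,\ Z\notin M_n)\le Ce^{-S_n/32}$. Since $\delta$ is arbitrary, $\mathbb P(Z\in M_n)\to1$ along the subsequence.

Extract a further subsequence with $\sum8/S_n\le\varepsilon$, let $M$ be the union of the corresponding sets $M_n$, and take $Y=\mathbb 1_M(X)$. Along it, (1) gives $\mathbb E[\eta_n(X)]=\mathbb P(Z'\in M)\to1$. The rule predicts 1 with probability tending to 1, so its error tends to $1-\mu(M)\ge1-\varepsilon$. This proves (c) and completes (a).

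- **Necessity of ($\mathcal S'$) in (b).**

By (a), we may assume that ($\mathcal S$) holds and ($\mathcal S'$) fails. Along a subsequence there are then finite sets $I$, disjoint from $J$, with $\sum_{j\in I}a_j\to\infty$. Let $\kappa_n\ll\mu$ be the probability whose density depends only on $(z_j)_{j\in I}$ and makes these coordinates independent and $\mathcal N(0,\frac14)$.

Halving these coordinates changes $W$ into $W+R$, where

$$R(x,z)=\sum_{j\in I}a_j\Big(\frac{x_jz_j}2-\frac{3z_j^2}8\Big).$$

By (7), under $\mu(dx)G_x(dz)$ the variable $R$ has mean $-\frac38\sum_Ia_j+O(1)$ and bounded variance. Again by (7), inequality (5) applies to $G_x$ conditioned on $(z_j)_{j\in I}$. So the law of $R(X,Z)$ on $\{X\in A_n\}$ is at most $C$ times its law under $\mu(dx)G_x(dz)$. It follows that $R(X,Z^\lambda)\to-\infty$ in probability, for every $\lambda$.

By Lemma 2, $w^\lambda(X)-w^{1/4}(X)$ is bounded in probability. With probability tending to 1, therefore,

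$$\kappa_n\big(B^{1/4}(X)\big)=\mu\{z:(W+R)(X,z)\le w^{1/4}(X)\}\ge\lambda p/2.$$

As $\lambda$ is arbitrary, we can choose $n_1<n_2<\cdots$ such that, for $n=n_i$, we have $\kappa_n(B^{1/4}(x))\ge2^{i+3}p$ outside a set of $\mu$-measure at most $1/i$.

Let $\mathbb P(Y=1)=\frac14$. Give $X$ the law $\mu$ in class 0 and the law $\sum_{i\ge1}2^{-i}\kappa_{n_i}$ in class 1. The marginal law is absolutely continuous with respect to $\mu$, and $L^*\le\frac14$. For $n=n_i$ and $x$ outside the exceptional set, the numbers of sample points of classes 0 and 1 in $B^{1/4}(x)$ are binomial, with means at most $k/4$ and at least $2k$ respectively. By Chebyshev's inequality, $g_n(x)=1$ with probability $1-O(1/k)$. Hence $\limsup_n\mathbb E[L_n]\ge\frac34>L^*$. ∎

**Remark.** Several ingredients have earlier sources. Exponential tilting followed by a local estimate is the method of Bahadur and Ranga Rao [1], and the sum of squares in ($\mathcal S$) reflects Kakutani's criterion [7]. Dominating the law of a neighbor and then approximating $\eta$ is Stone's scheme. The function $h$ is a truncated form of the fixed-mass densities of Györfi, Pestov, Walk and Weiss [6]. The attraction of neighbors towards the mean is familiar from work on hubs [12].

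## 3 Discussion

### 3.1 The critical dimension

For filters of finite rank with a polynomial spectrum, the conditions become explicit. The answer does not depend on the exponent of decay.

**Corollary 1 (Number of coefficients).** *Let $\mu$ be a centered Gaussian measure. Assume that the covariance of $T_nX$ has finite rank $d=d_n\to\infty$, and that $\|\ell^\perp\|_{L^2(\mu)}\to0$ for every $\ell\in\mathcal F^*$. Assume also that, for fixed $\beta\ge0$ and $K\ge1$,*

$$K^{-1}j^{-\beta}\le c_j/c_1\le Kj^{-\beta}\qquad(1\le j\le d).$$

*Then the following are equivalent:*

1. *the rule is $\mu$-consistent;*
2. *the rule is $\mu'$-consistent for every probability $\mu'\ll\mu$;*
3. *the sequence $d\,(k/n)^{4/d}$ is bounded.*

*If they fail, the conclusion of Theorem 1(c) holds.*

**Proof.** It suffices to show that assertion 3 implies ($\mathcal L$) and ($\mathcal S'$), and that ($\mathcal S$) implies assertion 3. We have $\alpha_j\le K^2(i/j)^\beta\alpha_i$ for all $i,j\le d$. By (2), $(n/k)^{4/d}$ is the geometric mean of the numbers $1+\alpha_j^2$. Since $d^d/d!\le e^d$,

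$$1+\alpha_d^2\le(n/k)^{4/d}\le K^4e^{2\beta}(1+\alpha_d^2). \tag{8}$$

Under assertion 3, (8) gives $\alpha_d^2\ge d/C$ for large $n$. Then $\sum_j\alpha_j^{-2}\le C$, which yields ($\mathcal S'$). Also $\alpha_d\to\infty$, which yields ($\mathcal L$).

Now assume ($\mathcal S$), and let $m$ be the number of indices with $\alpha_j\ge1$. Suppose $m<d$. Then $\alpha_{m+1}<1$, so $\alpha_j\le K^2(2m/j)^\beta$ for $j\le m$. Each index in $[m/2,m]$ contributes at least a positive constant to the sum in ($\mathcal S$). Hence $m$ is bounded, and so is $\alpha_1$. But then

$$4\log(n/k)\le m\log(1+\alpha_1^2)+\sum_{j>m}\alpha_j^2\le C,$$

which is impossible for large $n$. Thus $m=d$ eventually. The indices in $[d/2,d]$ now give $d/\alpha_d^2\le C$, and assertion 3 follows from (8). ∎

Assertion 3 reads $d\log d\le4\log(n/k)+O(d)$. Put

$$d_n^*=\frac{4\log(n/k)}{\log\log(n/k)}.$$

The assertion holds if $d_n\le d_n^*$ eventually. It fails if $\limsup_nd_n/d_n^*>1$.

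The constant 4 has a simple interpretation. When all the $a_j$ equal a large number $a$, a ball has mass roughly $a^{-d/2}$, and each coordinate of a neighbor has variance about $1-1/a$. The $d$ coordinates together reveal this deficit once $a\ll\sqrt d$, which corresponds to a mass of roughly $d^{-d/4}$.

**Example: Brownian motion**

Let $\mu$ be the Wiener measure on $C[0,1]$. Corollary 1 applies, with $\beta=2$, to the following three filters with values in Euclidean $\mathbb R^d$, whenever $d\to\infty$. In each case $X(s)$ is, for every $s$, an $L^2$ limit of linear combinations of the retained coordinates, so $\ell^\perp\to0$.

- *The first $d$ principal components.* Here $c_j=((j-\frac12)\pi)^{-2}$.
- *The values $X(i/d)$, $1\le i\le d$.* Here $c_j=\big(4d\sin^2\frac{(2j-1)\pi}{4d+2}\big)^{-1}$.
- *The first $d$ coefficients in the real trigonometric basis, ordered by frequency.* The min-max principle gives $c_j\le((j-\frac12)\pi)^{-2}$.

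For the lower bound in the last case, let $f$ be a trigonometric polynomial of degree at most $j$, and let $F(s)=\int_s^1f$. Then $\mathrm{Var}\int fX=\|F\|_2^2$, and $\hat F(l)=(\hat f(0)-\hat f(l))/(2\pi il)$ for $l\ne0$. Keeping the frequencies $0<|l|\le2j$ in Parseval's identity, we find

$$\|F\|_2^2\ge\frac1{16\pi^2j^2}\sum_{0<|l|\le j}\big(|\hat f(l)-\hat f(0)|^2+|\hat f(0)|^2\big)\ge\frac{\|f\|_2^2}{48\pi^2j^2}.$$

By min-max, $c_j\ge(48\pi^2j^2)^{-1}$.

When $d\to\infty$ and $d\le d_n^*$, these three rules are therefore consistent for every law absolutely continuous with respect to the Wiener measure. By Girsanov's theorem, this includes the discrimination of two diffusions started at 0, with unit diffusion coefficient and bounded measurable drifts.

### 3.2 Choosing the filter in advance

One might hope that a sufficiently slow growth of $d$, or a suitable weighting of the coefficients, would work for every distribution. This is false even among Gaussian measures.

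**Theorem 2 (No universal filter).** *Let $\mathcal F$ be infinite-dimensional. Fix deterministic filters $T_n$ and deterministic $k\to\infty$ with $k/n\to0$. Then the rule is not $\mu$-consistent for some centered Gaussian measure $\mu$.*

*If the rule is consistent for all centered Gaussian measures with finite-dimensional support, then $\mu$ can be chosen so that the conclusion of Theorem 1(c) holds.*

**Proof.** It is enough to prove the second statement. Its hypothesis implies that $T_nv\ne0$ eventually, for each $v\ne0$. Otherwise $X=\zeta v$ and $Y=\mathbb 1_{\{\zeta>0\}}$, with $\zeta$ standard normal, would give error $\frac12$ infinitely often.

Consider a centered Gaussian vector $X'$ with finite-dimensional support $E'\ne\{0\}$, and mark its parameters with primes. By Theorem 1, the quadratic forms $v_n'$ tend to 0 pointwise on a finite-dimensional space, hence uniformly on its unit sphere. So $T_n$ is eventually injective on $E'$, and $\min_j\tau'c_j'\to\infty$. The quantity $\sum_j\xi_j'(v)^2$ is then the squared Cameron–Martin norm on $E'$, which does not depend on $n$. Consequently

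$$\inf\{\tau'\|T_nv\|^2:v\in E',\ \|v\|=1\}\longrightarrow\infty. \tag{9}$$

We build Gaussian vectors $X^{[i]}$ inductively, starting from $X^{[0]}=\zeta v$ with $v\ne0$. Suppose $X^{[i-1]}$ has support $E$ of finite dimension $m$. Choose $E'\supset E$ of dimension $m+i$, and obtain $X'$ by adding to $X^{[i-1]}$ an independent centered Gaussian vector with support $E'$.

For large $n$, the covariance of $T_nX^{[i-1]}$ has $m$ nonzero eigenvalues $c_j\le c_j'$, and all the $\tau'c_j'$ exceed 1. By (2) for $X'$, there is therefore $\tau\ge\tau'$ such that

$$2^i\prod_{j\le m}(1+\tau^2c_j^2)=(n/k)^4.$$

Choose $u_1,\dots,u_i\in E'$ whose images under $T_n$ are mutually orthogonal, orthogonal to $T_nE$, and of squared norm $1/\tau$. With new independent standard normal variables, set

$$X^{[i]}=X^{[i-1]}+\sum_{l\le i}\zeta_{i,l}\,u_l.$$

The covariance of $T_nX^{[i]}$ has the eigenvalues $c_1,\dots,c_m$, together with $1/\tau$ repeated $i$ times. So $\tau$ solves (2) for $X^{[i]}$, and the sum in ($\mathcal S$) is at least $i$ at this value of $n$. By (9), taking $n=n_i>n_{i-1}$ large makes $\sum_l\|u_l\|$ as small as we wish.

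For fixed $n$, the eigenvalue sequence of the covariance of $T_nX$ depends continuously in $\ell^2$ on $X\in L^2(\Omega;\mathcal F)$. Where $T_nX$ is nonzero, the solution of (2) is thus continuous in $X$, and the sum in ($\mathcal S$) is lower semicontinuous. If the successive increments are small enough, $X^{[i]}$ converges to a centered Gaussian vector for which this sum is at least $i/2$ at $n_i$, for every $i$. Theorem 1(c) applies to its law. ∎

**Example: projections in a Hilbert space**

Let $T_n$ be the projection on the first $d_n\to\infty$ vectors of an orthonormal basis. For a nonzero Gaussian vector with finite-dimensional support, $T_n$ is eventually injective on the support and the $c_j$ have positive limits. Hence ($\mathcal L$) and ($\mathcal S$) hold, and the second part of Theorem 2 applies. However slowly $d_n$ grows, some noiseless Gaussian problem has error close to 1 along a subsequence. The data-driven choice of $(d,k)$ in [2] therefore cannot be replaced by any deterministic one.

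### 3.3 Comparison with a fixed norm

The closest earlier results on Gaussian measures concern differentiation for a single Hilbert norm. Preiss and Tišer [11] and Tišer [14] gave sufficient conditions in terms of fast eigenvalue decay, while [9] and [10] gave counterexamples. Wang, Yu, Zhang, Zhang and Zhao [15] recently obtained a complete spectral characterization of that differentiation property. For a fixed complete separable metric space, Pestov [8] completed the characterization of universal consistency.

These theorems do not detect the threshold of Corollary 1. Each filter there has finite rank, so the differentiation theorem and Stone's theorem hold in its range. The outcome is decided by the relation between the dimension and the mass $k/n$, which (2) expresses.

Gadat, Gerchinovitz and Marteau [5] proved a logarithmic lower bound on the convergence rate of nearest neighbors in a Gaussian functional model. Our statements concern convergence itself, for arbitrary measurable regression functions. The set $M$ of Theorem 1(c) depends on the sequences $(T_n)$ and $(k_n)$, and we make no claim that smooth regression functions fail beyond the critical dimension.

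## A Technical lemmas

We keep the notation of the proof of Theorem 1.

**Lemma 1.** *Let $V$ be a quadratic variable of size $s$.*

1. *For every real $w$, $\ \mathbb E[e^V\mathbb 1_{\{V\le w\}}]\le5e^w/(1+s)$.*
2. *For every $K\ge1$ there are $c,s_0>0$ with the following property. If $s\ge s_0$, $|\mathbb EV|\le Ks$ and $\mathrm{Var}\,V\le K^2s^2$, then $V$ has a density at least $c/s$ on $[-s,s]$.*

**Proof.** For a standard normal $\zeta$,

$$\mathbb E\,e^{i\theta(b\zeta^2/2+m\zeta)}=(1-ib\theta)^{-1/2}\exp\Big(-\frac{m^2\theta^2}{2(1-ib\theta)}\Big). \tag{10}$$

For $0\le b\le2$, concavity gives $\log(1+b^2\theta^2)\ge\frac{b^2}4\log(1+4\theta^2)$. When $s\ge4$, Bernoulli's inequality then yields

$$|\mathbb E\,e^{i\theta V}|\le(1+4\theta^2)^{-s^2/16}\le(1+s^2\theta^2/4)^{-1}. \tag{11}$$

By Fourier inversion, $V$ has a density bounded by $1/s$, so the expectation in the first assertion is at most $e^w/s$. When $s<4$, the trivial bound $e^w$ suffices.

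For the second assertion, let $\omega^2=\mathrm{Var}\,V=\sum_j(b_j^2/2+m_j^2)$, which lies in $[s^2/2,K^2s^2]$. Expanding the logarithm of (10) shows that $(V-\mathbb EV)/\omega$ has characteristic function

$$\exp\big(-\theta^2/2+O(|\theta|^3/\omega)\big)\qquad(|\theta|\le\omega/4),$$

with an absolute implied constant. By (11), this characteristic function is dominated on $\mathbb R$ by $(1+\theta^2/(4K^2))^{-1}$. As $s\to\infty$, the density of $(V-\mathbb EV)/\omega$ therefore converges to the standard normal density, uniformly on $\mathbb R$ and over the variables considered. This normalization maps $[-s,s]$ into $[-\sqrt2(K+1),\sqrt2(K+1)]$, and the claim follows. ∎

**Lemma 2.** *For every $\lambda>0$, the sequence $w^\lambda(X)-\log\sigma$, with $X\sim\mu$, is bounded in probability. None of the hypotheses ($\mathcal L$), ($\mathcal S$), ($\mathcal S'$) is needed.*

**Proof.** The nondecreasing function

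$$\Phi_x(w)=\int e^W\mathbb 1_{\{W\le w\}}\,dG_x=p^{-1}\mu\{z:W(x,z)\le w\}$$

equals $\lambda$ at $w^\lambda(x)$. By (3), $W$ has size $\sigma$ under $G_x$. Lemma 1 thus gives $w^\lambda(x)\ge\log\sigma+\log(\lambda/5)$.

For the upper bound, let $\overline W(x)$ and $\omega(x)^2$ be the mean and variance of $W$ under $G_x$. From (3),

$$\int\overline W^2\,d\mu\le\frac{\sigma^2}2,\qquad\int\omega^2\,d\mu\le\frac{3\sigma^2}2. \tag{12}$$

By passing to subsequences, it is enough to treat two cases. Fix $\delta>0$.

- **$\sigma\to\infty$.** By (12), there is $K$ such that $|\overline W(x)|\le K\sigma$ and $\omega(x)\le K\sigma$ outside a set of measure $\delta$. For the remaining $x$, any fixed $v$ and large $n$, apply Lemma 1 on the interval $[\log\sigma+v-1,\log\sigma+v]$. It gives $\Phi_x(\log\sigma+v)\ge ce^{v-1}$. Choosing $v$ with $ce^{v-1}>\lambda$, we get $w^\lambda(x)\le\log\sigma+v$.

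- **$\sigma$ bounded.** The ratio $\psi(a)(1+a)^2/a^2$ is bounded on bounded subsets of $(0,\infty)$, while $\sum_j\psi(a_j)\to\infty$. Hence $a_1\to\infty$, and $\log\sigma$ is bounded. Write $W=W_1+W'$, where $W_1=\frac12a_1(z_1-x_1)^2$. The two terms are independent under $G_x$. Under $\mu(dx)G_x(dz)$, the mean of $W_1$ is at most 1, so that of $|W'|$ is bounded by (12). There is thus $K$ such that $|x_1|\le K$ and $G_x(|W'|\le K)\ge\frac12$ outside a set of measure $\delta$. For the remaining $x$ and any $v>0$,

$$\Phi_x(K+v)\ge\frac{e^{-K}}2\int e^{W_1}\mathbb 1_{\{W_1\le v\}}\,dG_x=\frac{e^{-K}}2\sqrt{1+a_1}\;e^{\rho_1x_1^2/2}\;\mathbb P\Big(|\zeta-x_1|\le\sqrt{2v/a_1}\Big).$$

The right side tends to $e^{-K}\sqrt{v/\pi}$, uniformly for $|x_1|\le K$. Choose $v$ so that this limit exceeds $\lambda$. Then $w^\lambda(x)\le K+v$ for large $n$. ∎
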